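# Debiased Divergences: Sharp Dependence on the Number of Tasks in Multi-task Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for multi-task unsupervised domain adaptation contain divergences between the domains, and these must be estimated from data. With $M$ tasks and $N$ samples per task, the bound of Liu et al. (2021) pays order $\sqrt{\log N/N}$ for this step, however large $M$ is. Uniform convergence cannot lower this cost below $N^{-1/2}$, because every task has its own prediction head.

We show that more tasks do lower the cost, and we determine the exponents. Let the heads have fixed VC dimension $d$, put $\bar d=\max\{d,2\}$, and consider a predictor fixed before sampling. Under arbitrary shifts, the cost is $N^{-1/2}(\log M)^{-1/\bar d+o(1)}$. When the feature distributions are matched, it is $N^{-1/2}M^{-1/(2\bar d)+o(1)}$. Both exponents are optimal among all valid risk bounds, for $\log M\le N^{1/4}$ and $M\le N^{2/3}$ respectively. With matched features, polynomially many tasks reduce the cost to $N^{-1+o(1)}$. The upper bounds hold uniformly over encoders once $M$ is divided by the encoder complexity, and uniformly over heads once $d$ is replaced by $2d$.

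## 1 Introduction

In multi-task unsupervised domain adaptation (UDA), a shared encoder and several task-specific heads are trained with labeled source data and unlabeled target data. The target risk cannot be measured, so it has to be certified by a bound.

Ben-David et al. (2010) bounded the target risk by the source risk, a divergence, and an ideal joint risk. Zhang et al. (2019, 2020) reduced the divergence by anchoring it at the predictor and by localizing it. Chuang et al. (2019) split it into a head part and an encoder part. In their work on drive-by bridge monitoring, Liu et al. (2021, Theorem 2) combined a similar splitting with the multi-task bound of Maurer et al. (2016). Their result contains the remainder

$$O\Big(\sqrt{\tfrac{d\log(2N)+\log(2/\delta)}{N}}\Big)+O\Big(\sqrt{\tfrac{d_W\log(2N)+\log(2/\delta)}{N}}\Big),\tag{1}$$

where $d_W$ is the encoder dimension. Neither term decreases with $M$. Standard multi-task arguments spread the encoder term over the tasks (Baxter 2000; Aliakbarpour et al. 2024), but they leave $\sqrt{d/N}$.

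Going below this level raises two challenges:

1. **Accumulating bias.** An empirical divergence is a supremum over heads. Its bias has the same sign in every task, so averaging does not remove it.
2. **Unknown geometry.** The correlations among the heads depend on an unknown distribution, which changes with the task and the encoder.

Our methods build on the estimation of non-smooth functionals by polynomial approximation and moment matching (Lepski et al. 1999; Cai and Low 2011; Jiao et al. 2018). The closest result is that of Vinayak et al. (2019), who obtain the rate $(N\log M)^{-1/2}$ for a population of $M$ coins. This corresponds to a two-point input space, whereas we treat every VC class. We also use the fact that an OR of $K$ variables has approximate degree of order $\sqrt K$ (Nisan and Szegedy 1994). For matched features we draw on chi-square testing (Ingster and Suslina 2003) and regularized whitening (Harchaoui et al. 2007).

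We make three contributions:

1. We prove a risk bound for arbitrary shifts in which (1) is replaced by an $o(N^{-1/2})$ remainder (Theorem 1).
2. We prove a bound that improves polynomially in $M$ when the features are matched (Theorem 2).
3. We prove lower bounds with the same exponents (Theorem 3).

Section 2 sets up the problem, and Section 3 states the risk bounds. Section 4 constructs the estimators. Section 5 gives the lower bounds, Section 6 compares with earlier work, and Section 7 concludes. The main proofs are in the Appendix.

## 2 The divergence estimation challenge for multi-task UDA

### 2.1 Setting

Task $m$ has source and target distributions $P_m,Q_m$ on $\mathcal X\times\{0,1\}$. We observe $N$ labeled source samples and $N$ unlabeled target samples per task, all independent. The encoders $w:\mathcal X\to\mathcal Z$ form a class $\mathcal W$. The heads $h:\mathcal Z\to\{0,1\}$ form a class $\mathcal H$ of VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions, and statistics may use auxiliary coin tosses.

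Write $\operatorname{avg}$ for the average over tasks. For a predictor $g=(g_1,\dots,g_M)$, let $\epsilon_S(g)$, $\epsilon_T(g)$ and $\hat\epsilon_S(g)$ be its task-averaged source, target and empirical source error. Put $\mathbf h\circ w=(h_m\circ w)_{m\le M}$ and

$$\lambda(w')=\inf_{\mathbf h'\in\mathcal H^M}\big[\epsilon_S(\mathbf h'\circ w')+\epsilon_T(\mathbf h'\circ w')\big].$$

The ideal joint risk is $\lambda=\inf_{w'}\lambda(w')$.

To measure encoder complexity, fix $2NM$ inputs and count the distinct sets

$$\big\{\big(h(w(x_i)),\,h(w'(x_i))\big)_{i\le 2NM}:\ h\in\mathcal H\big\}$$

as $(w,w')$ ranges over $\mathcal W^2$. Let $\Gamma$ be the largest possible count. For $\delta\in(0,1)$, put

$$\Lambda=\log(e\Gamma/\delta).$$

We read "encoder dimension $d_W$" as the Sauer bound of $(t+1)^{d_W}$ restrictions to any $t$ points. Then $\log\Gamma\le 2d_W\log(2NM+1)$. The definition of $\Gamma$ also applies to real-valued encoders with infinitely many restrictions.

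### 2.2 Divergences

We consider three divergences of the form $\operatorname{avg}\sup_{f\in\mathcal F}|Q_mf-P_mf|$. Here $\oplus$ denotes disagreement.

| Divergence | Class $\mathcal F$ in task $m$ | Order $v$ |
|---|---|---|
| $D(g,w')$ | $\{g_m\oplus h'\circ w':h'\in\mathcal H\}$ | $d$ |
| $D_W(w,w')$ | $\{h\circ w\oplus h\circ w':h\in\mathcal H\}$ | $d$ |
| $D_H(w,w')$ | $\{h\circ w\oplus h'\circ w':h,h'\in\mathcal H\}$ | $2d$ |

The following population inequalities are the task-averaged forms of those in the works cited above.

**Lemma 1.** *For all $g,\mathbf h,w,w'$,*

$$\epsilon_T(g)\le\epsilon_S(g)+D(g,w')+\lambda(w'),$$

$$\epsilon_T(\mathbf h\circ w)\le\epsilon_S(\mathbf h\circ w)+\lambda(w')+\min\big\{D_H(w,w'),\ 2\epsilon_S(\mathbf h\circ w')+D_H(w',w')+D_W(w,w')\big\}.$$

*Proof.* For $g'=\mathbf h'\circ w'$, we have $\epsilon_T(g)\le\epsilon_T(g')+\operatorname{avg}Q_m(g_m\ne g'_m)$. The target disagreement of two predictors is at most the sum of their source errors and the relevant divergence. Apply this to the pair $(g,g')$, or to the two pairs $(\mathbf h\circ w,\mathbf h\circ w')$ and $(\mathbf h\circ w',g')$. Then minimize over $\mathbf h'$. ∎

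### 2.3 Bias of the empirical divergence

Suppose both domains are uniform on two points and $\mathcal F$ contains the indicator of one point. The divergence is zero, but its empirical version has mean of order $N^{-1/2}$ for every $M$. An improvement therefore requires a different statistic.

## 3 Generalization risk bounds for multi-task UDA

Throughout, $\bar v=\max\{v,2\}$, and $\gamma\in(0,1)$ is fixed. It may be arbitrarily close to $1$.

### 3.1 A risk bound for arbitrary shifts

Define

$$k=\min\{\log(e+M/\Lambda),\,N^{1/3}\},\qquad r_v=\sqrt{\frac vN}\,k^{-\gamma/\bar v}+\sqrt{\frac{\Lambda}{NM}},\qquad \rho=\frac{d\log(2N+1)+\Lambda/M}{N}.$$

**Theorem 1.** *Let $g$ be fixed before sampling. There are a constant $C$ depending only on $\gamma$ and statistics $\hat D,\hat D_W,\hat D_H$ such that, with probability at least $1-\delta$, the following hold for all $w,w'\in\mathcal W$ and $\mathbf h\in\mathcal H^M$:*

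$$|\hat D-D|\le Cr_d,\qquad|\hat D_W-D_W|\le Cr_d,\qquad|\hat D_H-D_H|\le Cr_{2d},\tag{2}$$

$$\epsilon_T(g)\le\hat\epsilon_S(g)+\hat D(g,w')+\lambda(w')+Cr_d,\tag{3}$$

$$\begin{aligned}\epsilon_T(\mathbf h\circ w)\le{}&\bar\epsilon_S(\mathbf h\circ w)+\lambda(w')+Cr_{2d}\\&+\min\big\{\hat D_H(w,w'),\ 2\bar\epsilon_S(\mathbf h\circ w')+\hat D_H(w',w')+\hat D_W(w,w')\big\},\end{aligned}\tag{4}$$

*where $\bar\epsilon_S=\hat\epsilon_S+C(\sqrt{\rho\hat\epsilon_S}+\rho)$.*

*Proof.* See Appendix A.4.

The bounds have four components:

1. The source risk. In (4) it carries the usual correction for fitting $M$ heads, which is $O(\rho)$ when the training error is zero.
2. The joint risk $\lambda(w')$. It may be replaced by $\lambda$ if the remaining terms are maximized over $w'$.
3. The debiased divergences. The estimates (2) are two-sided, so no $N^{-1/2}$ error is hidden in them.
4. The remainder. For fixed $d$, it is $o(N^{-1/2})$ as $N$ and $M/\Lambda$ tend to infinity.

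By sample splitting, (3) applies to the output of any training algorithm.

### 3.2 A faster bound for matched features

Domain-adversarial training aims to match the feature distributions. By the features of $x$ we mean $(g_m(x),w'(x))$ for $D$, and $(w(x),w'(x))$ for $D_W$ and $D_H$. Let $\tilde P_m,\tilde Q_m$ be their laws in the two domains, and put

$$\mathrm{Hel}^2=\operatorname{avg}\mathrm{Hel}_m^2,\qquad \mathrm{Hel}_m^2=\int\Big(\sqrt{d\tilde P_m}-\sqrt{d\tilde Q_m}\Big)^2.$$

If $w'=w$ and $g=\mathbf h\circ w$, then $\mathrm{Hel}=0$ means that $w(x)$ has the same law in both domains for every task.

**Theorem 2.** *Let $M\ge\Lambda$, and let $\Delta$ be one of the three divergences, of order $v$, with $g$ fixed before sampling. There are a constant $C=C(d,\gamma)$ and a statistic $\Delta^+$ such that, with probability at least $1-\delta$, for all $w,w'$,*

$$\Delta\le\Delta^+\le C\,\mathrm{Hel}+\frac{C}{\sqrt N}\min\{M/\Lambda,\,N^{2/3}\}^{-\gamma/(2\bar v)}.\tag{5}$$

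*If $M\ge\Lambda N^{3v}$, there is also a statistic $\Delta^+$ such that, with the same probability, $\Delta\le\Delta^+$ for all $w,w'$, and*

$$\Delta^+\le CN^{-(1+\gamma)/2}\quad\text{wherever }\mathrm{Hel}=0.\tag{6}$$

*Proof.* See Appendix A.5.

Consequently, (3) and (4) also hold with these statistics in place of the debiased ones. The remainder then becomes $C\sqrt{\Lambda/(NM)}$ in (3) and disappears from (4). The resulting bounds are valid whether or not the features are matched. Matching is needed only to make them small.

### 3.3 Characterizing the bounds

Take $w'$ to be the ideal encoder and use the second entry of the minimum in (4). The leading population terms are then at most those of Liu et al., when their multi-task divergences are read as task averages. Since $k\ge1$, the remainder $r_{2d}$ never exceeds the order of (1). It improves in two ways:

1. **Encoder cost.** The encoder complexity is divided by $M$. This part follows known multi-task arguments.
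2. **Head cost.** The term $\sqrt{d/N}$ also decreases with $M$, although we assume no relation among the heads or distributions of different tasks. This is the new effect.

## 4 A hierarchical framework for estimating divergences

The first three modules act on a single task and a single class $\mathcal F$. The fourth combines the tasks.

Fix an integer $L$, to be chosen from $\gamma$. Unless stated otherwise, constants and the notation $\lesssim$ depend only on $L$. For a sufficiently large integer $\beta$, put

$$\sigma_j=\beta^{-j},\quad\eta=\beta^{-L},\quad\ell=v\log\beta,\quad T=\lceil C_0\ell\rceil,\quad R=C_1\sqrt\ell.$$

The constants $C_0,C_1,\dots$ are chosen sufficiently large, in this order. We write $[x]_b$ for $x$ clipped to $[-b,b]$.

### 4.1 Data pre-processing module

Close $\mathcal F$ under complements, which does not change the divergence. By Sauer's lemma, it has at most $(12t/v)^v$ patterns on $t\ge v$ points. Its VC dimension is therefore at most $7v$.

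For each $i\le N$, draw a fair sign $y_i$. Let $x_i$ be the $i$-th target input if $y_i=1$, and the $i$-th source input otherwise. The pairs $(x_i,y_i)$ are i.i.d. from a law $\mu$. The divergence of the task is $2\Phi$, where $\Phi=\sup_f\mu(yf)$.

Let $n=\lfloor N/10\rfloor$, and take disjoint subsamples $S_0,S_1,S_2$ of sizes $n,n,8n$. With $\mu_1$ the empirical law of $S_1$, put

$$\Phi_1=\sup_f\mu_1(yf),\qquad\theta(f)=\sqrt n\,(\mu-\mu_1)(yf),\qquad Y^*=\sup_{f\in\mathcal F}|\theta(f)|.$$

A *trace statistic* is a function of the signs and of the pattern set $\{(f(x_i))_{i\le N}:f\in\mathcal F\}$. We make all choices below in a fixed lexicographic order of patterns and list indices, so that all our statistics have this form.

We build covers by running a learner on every labeling, as in Hopkins et al. (2022). Take $T$ disjoint blocks of $S_0$, each of size $28v\beta^{2L}$. Start from the list $\mathcal C_0=\{0\}$. For $1\le j\le L$, form $\mathcal C_j$ by appending to $\mathcal C_{j-1}$ one predictor for each block and each pattern of $\mathcal F$ on its first $28v\beta^{2j}$ points. The predictor is the one-inclusion rule specified in Appendix A.1. Thus

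$$|\mathcal C_j|\le K_j:=2T\,336^v\beta^{2vj}.$$

Let $\pi_jf$ be a nearest element of $\mathcal C_j$ to $f$ in $L_1(\mu_1)$.

**Lemma 2.** *We have $\mathbb E(Y^*)^2\lesssim v$. If $n\ge Cv\ell/\eta^2$, there is an event $\mathcal G$, determined by $S_0,S_1$ and of probability at least $1-3\eta^2$, on which all $f\in\mathcal F$ and $0\le j\le L$ satisfy*

$$\mu_1|f-\pi_jf|\le5\sigma_j^2,\qquad|\theta(f-\pi_Lf)|\le R\eta,\qquad|\theta(f)|\le R.$$

*Proof.* See Appendix A.1.

### 4.2 Debiasing module

**A balanced tree.** For each $c$ in the range of $\pi_j$, choose $f_c$ with $\pi_jf_c=c$, and call $\pi_{j-1}f_c$ its predecessor. The leaves, at level $L$, are labeled by the range of $\pi_L$.

For $j=L,\dots,2$, divide the level-$j$ nodes into as few groups as possible, each containing at most $B_j=\beta^{2v}$ nodes whose labels have a common predecessor. Give each group a parent labeled by that predecessor. Finally, attach the level-1 nodes to a root labeled $0$.

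The node counts satisfy $n_{j-1}\le K_{j-1}+n_j/\beta^{2v}$, so the root has at most $B_1=LK_1$ children. For a non-root node $u$, let $e_u$ be its label minus its parent's label. On $\mathcal G$, we have $\mu_1e_u^2\le10\sigma_{j-1}^2$ at level $j$.

**An approximate maximum.** Let $s_j=\lceil2\sqrt{B_j}\rceil$, and define a polynomial $F_j$ of degree less than $s_j$ by

$$F_j(\sin^2a)=1-\Big(\frac{\sin s_ja}{s_j\sin a}\Big)^2.$$

It maps $[0,1]$ into itself and is at least $1/2$ on $[1/(2B_j),1]$. Markov's polynomial inequality gives $F_j(x)\le2s_j^2x$.

Let $\psi_0$ be the Fejér mean of order $\lceil CT/\eta\rceil$ of the $20R$-periodic indicator of $[0,10R]$. Its error is at most $1/(2T)$ at distance at least $R\eta$ from the jumps. Hence $\psi=\psi_0^T$ is a $[0,1]$-valued trigonometric polynomial of degree $J\lesssim T^2/\eta$, with

$$\psi\ge\tfrac12\text{ on }[R\eta,8R],\qquad\psi\le2^{-T}\text{ on }[-8R,-R\eta].$$

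Assign a real variable $z_u$ to each non-root node. For a leaf $c$, let $Z_c$ be the sum of the variables along its path, and put

$$o_c=\max\Big\{-4R,\ \sqrt n\Big(\max_{\pi_Lf=c}\mu_1(yf)-\Phi_1\Big)\Big\}.$$

Note that $\max_co_c=0$. Given $t$, assign leaf $c$ the value $\psi(o_c+Z_c-t)$. Assign a level-$(j-1)$ node the value $F_j(B_j^{-1}\sum\text{children's values})$. If the root has value $x$, put $\Psi_t(z)=1-(1-x)^T$. Define

$$\Psi(z)=-2R+\int_{-2R}^{2R}\Psi_t(z)\,dt=\sum_\xi\hat\Psi(\xi)e^{\mathrm i\langle\xi,z\rangle}.$$

The sum is finite, and $|\Psi|\le2R$.

**The correction.** For each frequency $\xi$ that occurs, put

$$\varphi_{\xi,j}=\sum_{u\text{ at level }j}\xi_ue_u,\qquad\varphi_\xi=\sum_j\varphi_{\xi,j},\qquad E_j(\xi)=\frac{\eta^2}{2\sigma_{j-1}^2}\,\mu_1\varphi_{\xi,j}^2.$$

Let $\Xi$ consist of the frequencies with $E_j(\xi)\le\tau_j:=C_2T^2s_1\cdots s_j$ for every $j$. Using the first $t$ points of $S_2$, set

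$$V_t=\operatorname{Re}\sum_{\xi\in\Xi}\hat\Psi(\xi)\,e^{-\sum_jE_j(\xi)-\mathrm i\sqrt n\,\mu_1(y\varphi_\xi)}\prod_{i\le t}\Big(1+\frac{\mathrm i\,y_i\varphi_\xi(x_i)}{\sqrt n}\Big),\qquad V=\sum_{t=0}^{8n}\frac{e^{-n}n^t}{t!}V_t.$$

**Lemma 3.** *Let $\kappa=(C_3\beta^{L+3})^{\bar v}$. If $n\ge\kappa^3$, then*

$$\big|\mathbb E[\sqrt n\,\Phi_1+V]-\sqrt n\,\Phi\big|\lesssim R\eta,\qquad\mathbb EV^2\le e^{5\kappa}.$$

*Proof.* See Appendix A.2.

### 4.3 Matched-feature module

Let $\mathbf c_j(x)=(c(x))_{c\in\mathcal C_j}$, and put

$$\zeta_j=\frac{\beta K_j}{n},\quad A_j=\big(\mu_1(\mathbf c_j\mathbf c_j^\top)+\zeta_jI\big)^{-1},\quad\omega_j=10\sigma_{j-1}^2+2\zeta_j,\quad b_j=\frac{1000K_j\omega_j}{\eta^2}.$$

Let $u_j,u_j'$ be the sums $n^{-1/2}\sum y\,\mathbf c_j(x)$ over two disjoint $n$-point blocks of $S_2$. Define

$$X_j=[u_j^\top A_ju'_j]_{b_j},\qquad X'=(\sqrt n\,\Phi_1-R)_+,\qquad X''=\min\Big\{2R,\ \sqrt n\sup_f|\mu_1(y(f-\pi_Lf))|\Big\}.$$

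### 4.4 Aggregation module

The statistics of Theorems 1 and 2 are

$$\hat\Delta=2\operatorname{avg}\Big(\Phi_1+\frac{[V]_{e^{6\kappa}}}{\sqrt n}\Big),\tag{7}$$

$$\Delta^+=\frac2{\sqrt n}\Big(\operatorname{avg}(X'+X'')+C_4R\eta+C_4\sum_{j=1}^L\sqrt{\omega_j(\operatorname{avg}X_j)_+}\Big).\tag{8}$$

The next lemma gives uniformity over encoders.

**Lemma 4.** *Let $X$ be a trace statistic. Each statement below holds with probability at least $1-\delta$, simultaneously for all $w,w'$, with an absolute constant $C$.*

*(i) If $|X|\le b$ and $t\in(0,1]$ is fixed, then*

$$|\operatorname{avg}(X-\mathbb EX)|\le\frac{4t}b\operatorname{avg}\mathbb EX^2+\frac{Cb\Lambda}{tM}.$$

*(ii) If $X$ depends only on $S_1$ and changes by at most $2/\sqrt n$ when one point changes, then $|\operatorname{avg}(X-\mathbb EX)|\le C\sqrt{\Lambda/M}$.*

*Proof.* See Appendix A.3.

## 5 Evaluation against lower bounds

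Call a statistic $U$ a *valid bound* for $g$ if $\Pr(\epsilon_T(g)\le U+\lambda)\ge0.9$ for all source and target distributions. This definition places no restriction on the form of $U$.

**Theorem 3.** *For every $d\ge1$, there are a head class of VC dimension at most $d$ and constants $c,M_0>0$ with the following property. Let $\mathcal W=\{\mathrm{id}\}$, $g\equiv0$ and $M\ge M_0$, and let $U$ be any valid bound.*

*(i) If $\log M\le N^{1/4}$, there is a problem with $\epsilon_S(g)=\lambda=0$ and $\epsilon_T(g)=D(g,\mathrm{id})$ on which, with probability at least $1/2$,*

$$U\ge\epsilon_T(g)+\frac{c}{\sqrt N\,(\log M)^{1/\bar d}(\log\log M)^3}.$$

*(ii) If $M\le N$, there is a problem with $P_m=Q_m$ for all $m$ and $\epsilon_T(g)=\lambda=0$ on which, with probability at least $1/2$,*

$$U\ge cN^{-1/2}M^{-1/(2\bar d)}.$$

*Proof.* See Appendix A.6.

## 6 Results and discussion

The table compares the statistical remainders for a fixed predictor. We hold $d$ and $\Lambda$ fixed and use the ranges of $M$ stated in the abstract.

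| Bound | Arbitrary shift | Matched features |
|---|---|---|
| Liu et al. (2021) | $\sqrt{\log N/N}$ | $\sqrt{\log N/N}$ |
| Empirical divergence, optimally analyzed | $N^{-1/2}$ | $N^{-1/2}$ |
| Theorems 1 and 2, any $\gamma<1$ | $N^{-1/2}(\log M)^{-\gamma/\bar d}$ | $N^{-1/2}M^{-\gamma/(2\bar d)}$ |
| Lower bound | $N^{-1/2}(\log M)^{-1/\bar d-o(1)}$ | $N^{-1/2}M^{-1/(2\bar d)}$ |

The gain under arbitrary shifts is slow, and Theorem 3 shows that it must be. Matching the features changes the gain from logarithmic to polynomial in $M$.

The localized bounds of Zhang et al. (2020) are complementary. They use a radius exceeding $\lambda$, can have a smaller population value, and give fast rates when both the radius and the localized discrepancy tend to zero. At a fixed positive radius, their remainder is of order $\sqrt{d\log N/N}$. The rate in (3) requires no small risk or divergence.

## 7 Conclusion and future work

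The cost of estimating domain divergences in multi-task UDA falls below $N^{-1/2}$ as the number of tasks grows. For a fixed predictor and fixed head dimension, we determined its exponents under arbitrary shifts and under matched features.

We have not determined the optimal rates beyond the stated ranges of $M$, or whether the order $2d$ is necessary in the uniform bound. The results concern binary labels, and we make no claim of computational efficiency.

## References

- Aliakbarpour M, Bairaktari K, Brown G, Smith A, Srebro N and Ullman J (2024) Metalearning with very few samples per task. *COLT*.
- Baxter J (2000) A model of inductive bias learning. *JAIR* 12.
- Ben-David S, Blitzer J, Crammer K, Kulesza A, Pereira F and Vaughan JW (2010) A theory of learning from different domains. *Machine Learning* 79.
- Cai TT and Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
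- Chuang CY, Torralba A and Jegelka S (2019) The role of embedding complexity in domain-invariant representations. arXiv:1910.05804.
- Harchaoui Z, Bach F and Moulines E (2007) Testing for homogeneity with kernel Fisher discriminant analysis. *NIPS*.
- Har-Peled S and Sharir M (2011) Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45. arXiv:0909.0717.
- Haussler D (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA* 69.
- Haussler D, Littlestone N and Warmuth MK (1994) Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.* 115.
- Hopkins M, Kane DM, Lovett S and Mahajan G (2022) Realizable learning is all you need. *COLT*.
- Ingster YI and Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jiao J, Han Y and Weissman T (2018) Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.
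- Lepski O, Nemirovski A and Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *PTRF* 113.
- Li Y, Long PM and Srinivasan A (2001) Improved bounds on the sample complexity of learning. *JCSS* 62.
- Liang T, Rakhlin A and Sridharan K (2015) Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Liu J, Xu S, Bergés M and Noh HY (2021) HierMUD: Hierarchical multi-task unsupervised domain adaptation between bridges for drive-by damage diagnosis. arXiv:2107.11435.
- Maurer A, Pontil M and Romera-Paredes B (2016) The benefit of multitask representation learning. *JMLR* 17.
- Nisan N and Szegedy M (1994) On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vinayak RK, Kong W, Valiant G and Kakade SM (2019) Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
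- Zhang Y, Liu T, Long M and Jordan MI (2019) Bridging theory and algorithm for domain adaptation. arXiv:1904.05801.
- Zhang Y, Long M, Wang J and Jordan MI (2020) On localized discrepancy for domain adaptation. arXiv:2008.06242.

## Appendix

We use four published facts. In the first three, the class has VC dimension at most $d_0$.

- **(F1)** The graph induced by a class in the Boolean cube has an orientation with out-degrees at most $d_0$ (Haussler et al. 1994).
- **(F2)** For every probability measure, the class has an internal $L_1$ cover of radius $p$ and size at most $e(d_0+1)(2e/p)^{d_0}$ (Haussler 1995).
- **(F3)** Let $p,\alpha\in(0,1/2]$ and $n\ge C(d_0\log(1/p)+\log(1/\delta'))/(\alpha^2p)$. With probability at least $1-\delta'$, every set $E$ in the class satisfies $|\mu_1E-\mu E|\le\alpha\max\{\mu E,p\}$ (Li et al. 2001; Har-Peled and Sharir 2011, Theorem 2.11).
- **(F4)** Take $n$ i.i.d. positive semidefinite $K\times K$ matrices with mean $I$ and norm at most $a$. Their average is $\succeq I/2$ except with probability at most $Ke^{-n/(8a)}$ (Tropp 2012).

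### A.1 Proof of Lemma 2

We first specify the predictor. Fix an orientation as in (F1) for each pattern set on $t+1$ coordinates. Averaging over coordinate permutations gives permutation-equivariant fractional orientations with out-degrees at most $7v$.

Given a pattern on $t$ training points and a new point, predict the unique extension if there is only one. Otherwise predict the endpoint toward which the edge has more weight, with ties going to $0$. This rule depends only on the pattern set. A mistake requires weight at least $1/2$ directed away from the true vertex. By exchangeability, the expected error for each fixed $f$ is at most $14v/(t+1)$.

For $t=28v\beta^{2j}$, each block therefore yields a predictor within $\sigma_j^2$ of $f$ in $L_1(\mu)$ with probability at least $1/2$. Apply this to the members of the $\sigma_j^2$-covers from (F2), whose logarithmic sizes are $O(\ell)$. Each member is missed with probability at most $2^{-T}$. Thus, except with probability $\eta^2$, every $f$ is within $2\sigma_j^2$ of $\mathcal C_j$ for every $j$.

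Condition on $S_0$. For each $c\in\mathcal C_L$ and signs $a,b$, the sets $\{f-c=a,\ y=b\}$ form a class of VC dimension at most $7v$. Apply (F3) to these classes with $p=\eta^2$ and $\alpha=C\sqrt{\ell/n}/\eta\le1/2$. Except with probability $\eta^2$, both $|(\mu-\mu_1)|f-c||$ and $|(\mu-\mu_1)(y(f-c))|$ are at most

$$\alpha(\mu|f-c|+4\eta^2)$$

for all $f,c$. It follows in turn that $\mu_1|f-\pi_jf|\le5\sigma_j^2$, that $\mu|f-\pi_Lf|\le14\eta^2$, and that $|\theta(f-\pi_Lf)|\le18\sqrt n\,\alpha\eta^2\le R\eta$.

Finally, (F3) with $p=1/2$ gives $\Pr(Y^*>C\sqrt{v+t})\le e^{-t}$. This proves the moment bound and shows that $Y^*\le R$ except with probability $\eta^2$. ∎

### A.2 Proof of Lemma 3

**Step 1: approximation.** Suppose that all $|Z_c|\le2R$, and put $m=\max_c(o_c+Z_c)\in[-2R,2R]$. For $|t|\le2R$, all arguments of $\psi$ lie in $[-8R,4R]$.

If $t\le m-R\eta$, some leaf and all its ancestors have value at least $1/2$. Hence $\Psi_t\ge1-2^{-T}\ge1-\eta$. If $t\ge m+R\eta$, then $\Psi_t\le T2^{-T}\prod_j(2s_j^2)\le\eta$. Therefore

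$$|\Psi(z)-m|\le6R\eta.\tag{9}$$

**Step 2: Fourier mass at each level.** Write $\|\cdot\|_A$ for the sum of the absolute Fourier coefficients. This norm is submultiplicative. Put $s=Ts_1\cdots s_L$, and freeze the variables at levels greater than $j$ at arbitrary values.

The value of a level-$j$ node is now a trigonometric polynomial in one variable, namely the path sum down to that node. It is bounded by $1$ and has degree at most $Js$. Its norm is thus at most $2Js+1\le e^{CT}$.

A polynomial of degree $q$ bounded by $1$ on $[0,1]$ has absolute coefficient sum at most $C^q$, by its Chebyshev expansion. Passing through $F_i$ therefore changes a norm bound $a\ge1$ to at most $(Ca)^{s_i}$. Continuing to the root and integrating over $t$ gives

$$\log\|\Psi(\,\cdot\,,z_{>j})\|_A\lesssim T^2s_1\cdots s_j,\tag{10}$$

uniformly in the frozen variables.

**Step 3: smoothing and truncation.** Given $S_0,S_1$, define, for a level-$j$ node $u$,

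$$G_u=\frac{\eta}{\sigma_{j-1}\sqrt n}\sum_{i\in S_1}g_{j,i}\,e_u(x_i),$$

where the $g_{j,i}$ are independent standard Gaussians. Then

$$\mathbb E_G\Psi(z+G)=\sum_\xi\hat\Psi(\xi)e^{-\sum_jE_j(\xi)}e^{\mathrm i\langle\xi,z\rangle}.$$

Let $\tilde\Psi(z)$ be this sum restricted to $\Xi$. Partition the omitted frequencies by the first $j$ for which $E_j>\tau_j$. Membership in part $j$ depends only on the coordinates $\xi_{\le j}$.

Summing over the other coordinates produces the expectation of the $\xi_{\le j}$-coefficient of $\Psi(\,\cdot\,,z_{>j}+G_{>j})$. Each such coefficient is multiplied by a factor of modulus at most $e^{-\tau_j}$. By (10), part $j$ contributes at most $\eta$ when $C_2$ is large. Hence, for all $z$,

$$|\tilde\Psi(z)-\mathbb E_G\Psi(z+G)|\le L\eta.\tag{11}$$

**Step 4: the retained frequencies.** We have $s_1\cdots s_j\lesssim\sqrt T\,19^v\beta^{vj}$. For $\xi\in\Xi$, it follows that

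$$\mu_1\varphi_{\xi,j}^2\le2\tau_j\beta^{2(L-j+1)}\lesssim T^3\,19^v\beta^{\bar vL+2}.$$

Since $T\lesssim2^v\beta$, a large $C_3$ gives $\mu_1\varphi_\xi^2\le\kappa$. By (10), it also gives $\|\Psi\|_A\le e^\kappa$.

Each $\Psi_t$ has degree at most $s$ in the leaf values. So $\varphi_\xi$ is a sum of at most $s$ functions $\frac{\pi}{10R}ac$, where $c\in\mathcal C_L$ and $a$ is an integer with $|a|\le J$. The family of all such sums depends only on $S_0$ and has at most $((2J+1)K_L)^s\le e^\kappa$ members. Since $v+1\le3\bar v/2$, each member satisfies

$$\|\varphi\|_\infty\le Js\le CT^4\,19^v\beta^{(v+1)L}\le\kappa^{3/2}/2\le\sqrt n/2.$$

For a fixed member $\varphi$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E[e^{-2\mu_1\varphi^2}\mid S_0]\le e^{-\mu\varphi^2}$. Thus

$$e^{\mu\varphi^2}\Pr(\mu_1\varphi^2\le\kappa\mid S_0)\le e^{2\kappa}.$$

Summing over the family yields

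$$\mathbb E\max_{\xi\in\Xi}e^{\mu\varphi_\xi^2}\le e^{3\kappa}.\tag{12}$$

**Step 5: moments.** For the analysis, extend $S_2$ to an infinite i.i.d. sequence, and let $\nu$ be an independent Poisson variable of mean $n$. Given $S_0,S_1$, the product over $i\le\nu$ in $V_\nu$ has mean $e^{\mathrm i\sqrt n\mu(y\varphi_\xi)}$ and second absolute moment $e^{\mu\varphi_\xi^2}$. Consequently,

$$\mathbb E[V_\nu\mid S_0,S_1]=\tilde\Psi\big((\theta(e_u))_u\big).$$

Minkowski's inequality and (12) give $\mathbb EV_\nu^2\le e^{5\kappa}$. The statistic $V$ is the conditional expectation of $V_\nu\mathbf 1\{\nu\le8n\}$ given the sample. Since $\Pr(\nu>8n)\le e^{-n}$,

$$\mathbb EV^2\le e^{5\kappa},\qquad|\mathbb EV-\mathbb EV_\nu|\le e^{(5\kappa-n)/2}\le\eta.$$

**Step 6: bias.** Put

$$Y=\sqrt n(\Phi-\Phi_1)=\sup_f\big[\sqrt n(\mu_1(yf)-\Phi_1)+\theta(f)\big].$$

At $z_u=\theta(e_u)$, the path sum to a leaf $c$ is $\theta(c)$. On $\mathcal G$, we have $|\theta(c)|\le R+R\eta$, and the path sums of $G$ have variance at most $10L\eta^2$. Since $\log K_L\lesssim\ell$, these Gaussian sums are all at most $R\eta$ in absolute value, except with probability $\eta$.

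In that case, all path sums $Z_c$ of $z+G$ lie in $[-2R,2R]$. Cutting off the offsets at $-4R$ then does not affect the maximum, so $|\max_c(o_c+Z_c)-Y|\le2R\eta$. By (9) and (11),

$$|\mathbb E[V_\nu\mid S_0,S_1]-Y|\lesssim R\eta\quad\text{on }\mathcal G.$$

Off $\mathcal G$, the difference is at most $2R+L\eta+Y^*$. By Cauchy–Schwarz, this event contributes $O(R\eta)$ to the expectation. ∎

### A.3 Proof of Lemma 4

We use offset symmetrization, as in Liang et al. (2015). Consider a family of sums $\sum_iX_i$, where $X_i$ is a function of the $i$-th of several independent observations. Suppose that on any sample and second sample, the vector of all summands takes at most $\Gamma'$ values over the family.

For $u>0$, introduce an independent copy $\tilde X_i$ by Jensen's inequality, and randomly swap each observation with its copy. Since $\cosh(u(X_i-\tilde X_i))\le e^{u^2(X_i^2+\tilde X_i^2)}$,

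$$\mathbb E\sup\exp\Big(\pm u\sum_i(X_i-\mathbb EX_i)-u^2\sum_i(X_i^2+\mathbb EX_i^2)\Big)\le\Gamma'.$$

Hence, with probability at least $1-\delta'$, the whole family satisfies

$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le u\sum_i(X_i^2+\mathbb EX_i^2)+\frac{\log(2\Gamma'/\delta')}u.\tag{13}$$

For trace statistics, the observations are the task samples and we may take $\Gamma'=\Gamma$. Applying (13) to $X^2$ with $u=1/(2b^2)$ gives $\sum X^2\le3\sum\mathbb EX^2+Cb^2\Lambda$. Applying it to $X$ with $u=t/b$ then proves (i).

For (ii), swap individual sample points instead. Given both samples, $\sum_m(X-\tilde X)$ is one of at most $\Gamma$ functions of the $nM$ swap bits. Each function has mean zero and bounded differences $4/\sqrt n$. McDiarmid's moment-generating-function bound gives

$$\mathbb E\sup\exp\Big(\pm u\sum_m(X-\mathbb EX)\Big)\le\Gamma e^{2u^2M}.$$

Apply Markov's inequality with $u=\sqrt{\Lambda/M}$. ∎

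We use this lemma $O(L)$ times below. Dividing $\delta$ among these uses changes only the constants.

### A.4 Proof of Theorem 1

For $N<10$, we have $r_v\gtrsim1$ and the claims are trivial. Otherwise, choose $L$ with $(L-1)/(L+3)\ge\gamma$. Let $\beta_0(L)$ be the lower limit on $\beta$ required above, and let $\beta\ge\beta_0(L)$ be the largest integer with $\kappa\le k/10$.

If no such integer exists, then $k^{1/\bar v}\lesssim1$. In this case use $\hat\Delta=2\operatorname{avg}\Phi_1$. Its bias is $O(\sqrt{v/n})$ by Lemma 2, so Lemma 4(ii) gives (2).

If $\beta$ exists, then $\kappa^3\le n$, and we use (7). Clipping changes $\mathbb EV$ by at most $e^{5\kappa}/e^{6\kappa}=e^{-\kappa}$. Since $M/\Lambda\ge e^k/2$, Lemma 4(i) with $t=1$ bounds the deviation of the clipped average by

$$C\big(e^{-\kappa}+e^{6\kappa}\Lambda/M\big)\lesssim e^{-\kappa}\le\eta.$$

Lemmas 3 and 4(ii) now give

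$$\sup_{w,w'}|\hat\Delta-\Delta|\lesssim\frac{R\eta}{\sqrt N}+\sqrt{\frac\Lambda{NM}}.$$

Maximality of $\beta$ implies $\beta^{L+3}\gtrsim k^{1/\bar v}$. Thus $R\eta\lesssim\sqrt v\,\beta^{-(L-1)}\lesssim\sqrt v\,k^{-\gamma/\bar v}$, which proves (2). Lemma 1 and Hoeffding's inequality for $\hat\epsilon_S(g)$ then give (3).

For (4), apply (13) to the $NM$ source losses, with $\Gamma'=\Gamma(2N+1)^{dM}$. Take a union bound over $u=2^{-1},\dots,2^{-N}$. For all $\mathbf h,w$ and these $u$, we obtain

$$\epsilon_S\le(1+4u)\hat\epsilon_S+C\rho/u.$$

Since $\rho\ge1/N$, we may choose $u\asymp\min\{1/2,\sqrt{\rho/\hat\epsilon_S}\}$. This gives $\epsilon_S\le\bar\epsilon_S$. Combine it with Lemma 1, (2), and $r_d\le r_{2d}$. ∎

### A.5 Proof of Theorem 2

In this proof, constants and the lower limit on $\beta$ may also depend on $v$. Assume first that

$$n\ge\beta^{2L+1},\qquad M/\Lambda\ge\max\big\{\beta^{2\bar vL+5},\ \beta^{(6v+4)L+3}/N^2\big\}.\tag{14}$$

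Then Lemma 2 applies. Since $\beta^{2vj}\le K_j\lesssim\beta^{2vj}\log\beta$, we also have

$$K_j\omega_j^2/\eta^4\lesssim M/\Lambda,\qquad b_j\ge1000K_j,\qquad\omega_jb_j\ge\beta^4\ge4R^2.\tag{15}$$

**Step 1: the quadratic statistics.** Put

$$\Sigma_j=\mu(\mathbf c_j\mathbf c_j^\top),\qquad m_j=\mu(y\mathbf c_j),\qquad q_j=n\,m_j^\top A_jm_j,\qquad p_j=\min\{q_j,b_j\}.$$

Given $S_0$, apply (F4) to the matrices $\mathbf c_j\mathbf c_j^\top+\zeta_jI$, multiplied on both sides by $(\Sigma_j+\zeta_jI)^{-1/2}$. Their norms are at most $K_j/\zeta_j+1\le2n/\beta$. Hence

$$\Sigma_j+\zeta_jI\preceq2A_j^{-1}\tag{16}$$

except with probability $K_je^{-\beta/16}$. This probability is at most $b_j^{-2}$, because $b_j$ is bounded by a fixed power of $\beta$.

Condition on $S_0,S_1$ satisfying (16), and drop the index $j$. The variable $W=u^\top Au'$ has mean $q$. The covariance $\Sigma'$ of $u$ is at most $\Sigma$, so

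$$\operatorname{Var}W=\operatorname{tr}\big((A\Sigma')^2\big)+2n\,m^\top A\Sigma'Am\le4K+4q.$$

We claim that $X=[W]_b$ satisfies

$$|\mathbb EX-p|\le p/2+K/b,\qquad\mathbb EX^2\le4K+2bp.\tag{17}$$

If $q\le b$, then $\mathbb EW^2\le4K+2bq$, and (17) follows from $|W-[W]_b|\le W^2/(4b)$. If $q>b$, Chebyshev's inequality gives $\Pr(W<3b/4)\le64(K+q)/q^2\le1/7$. Thus $b/2\le\mathbb EX\le b$, and (17) holds again.

The failure of (16) adds at most $2/b_j$ and $1$ to the unconditional versions of the two bounds in (17). Put $\bar p_j=\operatorname{avg}\mathbb Ep_j$. Lemma 4(i) with $t=1/32$ gives

$$|\operatorname{avg}X_j-\bar p_j|\le\tfrac34\bar p_j+C(K_j/b_j+b_j\Lambda/M).$$

Multiplying by $\omega_j$ and using (15), we obtain, uniformly in $w,w'$,

$$\omega_j(\operatorname{avg}X_j)_++\eta^2\ \asymp\ \omega_j\bar p_j+\eta^2.\tag{18}$$

Also, $\operatorname{avg}(X'+X'')$ is uniformly within $O(R\eta)$ of its mean. This follows from Lemma 4(ii) for $X'$, and from Lemma 4(i) with $t=\eta$ for $X''$.

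**Step 2: validity.** An increment $e=\pi_jf-\pi_{j-1}f$ equals $a^\top\mathbf c_j$ for a vector with $|a|^2\le2$. On $\mathcal G$, Cauchy–Schwarz gives

$$n\,\mu(ye)^2\le q_j\,a^\top A_j^{-1}a\le q_j\omega_j.$$

So on $\mathcal G$ we have both $\sqrt n\,\Phi\le X'+2R$ and

$$\sqrt n\,\Phi\le\sqrt n\sup_f|\mu_1(y(f-\pi_Lf))|+R\eta+\sum_j\sqrt{\omega_jq_j}.$$

If $X''=2R$ or some $q_j>b_j$, use the first bound and (15). Otherwise use the second. In either case,

$$\sqrt n\,\Phi\le X'+X''+R\eta+\sum_j\sqrt{\omega_jp_j}.$$

Off $\mathcal G$, we have $\sqrt n\,\Phi\le X'+R+Y^*$. Taking expectations, averaging over tasks and applying Jensen's inequality gives

$$\sqrt n\operatorname{avg}\Phi\le\operatorname{avg}\mathbb E(X'+X'')+CR\eta+\sum_j\sqrt{\omega_j\bar p_j}.$$

By Step 1, the statistic (8) satisfies $\Delta\le\Delta^+$ when $C_4$ is large.

**Step 3: size.** Every function in $\mathcal F$ or $\mathcal C_L$ depends on $x$ only through its features. Moreover,

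$$\mu\big(\mathbb E[y\mid\text{features}]^2\big)=\frac12\int\frac{(d\tilde Q_m-d\tilde P_m)^2}{d\tilde Q_m+d\tilde P_m}\le\mathrm{Hel}_m^2.$$

Thus $|\mu(y\varphi)|\le\mathrm{Hel}_m\|\varphi\|_{L_2(\mu)}$ for every function $\varphi$ of the features. Under (16), this gives $q_j\le2n\,\mathrm{Hel}_m^2$, so $\bar p_j\le2n\,\mathrm{Hel}^2+1/b_j$.

By Lemma 2, both $\mathbb EX'$ and $\mathbb EX''$ are at most $\sqrt n\,\mathrm{Hel}_m+CR\eta$. With (18), we conclude that

$$\Delta^+\lesssim\frac{R\eta}{\sqrt N}+\mathrm{Hel}\cdot\Big(1+\max_j\sqrt{\omega_j}\Big).\tag{19}$$

**Step 4: parameters.** Put $a=\min\{M/\Lambda,N^{2/3}\}$ and $\beta=\lfloor a^{1/(2\bar vL+5)}\rfloor$. Then $N^2\ge\beta^{6\bar vL+15}$, so (14) holds and $\omega_j\lesssim1$. For large $L$, we have $R\eta\lesssim\beta^{-(L-1)}\lesssim a^{-\gamma/(2\bar v)}$, which proves (5).

If this $\beta$ is below its required lower limit, then $a\lesssim1$. In that case $\Delta^+=\hat\Delta+Cr_v$ from Theorem 1 suffices, since $r_v\lesssim N^{-1/2}$ and $\Delta\le2\,\mathrm{Hel}$.

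For (6), take $\beta=\lfloor N^{1/(2L+3)}\rfloor$. The assumption $M/\Lambda\ge N^{3v}$ implies (14), and $R\eta\lesssim N^{-\gamma/2}$ for large $L$. Now apply (19). If $\beta$ is too small, then $N$ is bounded and $\Delta^+=1$ suffices. ∎

### A.6 Proof of Theorem 3

Auxiliary notation is local to this proof, and constants may depend on $d$.

**The classes.** The input space contains a point $x_0$ at which all heads vanish. The class contains the zero head.

For $d=1$, add the points $\pm1$ and their two indicators. Let $\mathsf U$ be uniform on these points, and put $\phi(x)=x$.

For $d\ge2$, add disjoint copies of $\mathbb F_q^d$ for all odd primes $q$. The nonzero heads are the indicators of

$$A_{a,t}=\{x\in\mathbb F_q^d:a\cdot x=t\},\qquad a_1=1,\quad1\le t\le(q-1)/2.$$

A shattered set lies in one hyperplane and is affinely independent. The VC dimension is therefore at most $d$.

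For a given $q$, there are $K=q^{d-1}(q-1)/2$ such heads. Let $\mathsf U$ be uniform on $\mathbb F_q^d$, and put

$$\phi_{a,t}=\sqrt{q/2}\,\big(\mathbf 1\{a\cdot x=t\}-\mathbf 1\{a\cdot x=-t\}\big).$$

These functions have mean zero and are orthonormal. Indeed, distinct directions $a$ give independent linear forms, and distinct $t$ for the same direction give disjoint supports.

Let $Q_\theta$ have density $1+N^{-1/2}\langle\theta,\phi\rangle$ with respect to $\mathsf U$. Let $H(\theta)$ be the largest mass of a head under $Q_\theta$. For $d=1$, we have $H(\theta)=\frac12+|\theta|/(2\sqrt N)$. For $d\ge2$,

$$Q_\theta(A_i)=\frac1q+\frac{\theta_i}{\sqrt{2qN}}.$$

**A mixture inequality.** For any probability density $f_0\ge1/2$ and any finite signed measure $\nu$ of bounded support,

$$\Big\|\int\big(f_0+N^{-1/2}\langle\theta,\phi\rangle\big)^{\otimes N}d\nu(\theta)\Big\|_{L_1(\mathsf U^N)}^2\le\iint e^{2\langle\theta,\theta'\rangle}\,d\nu\,d\nu.\tag{20}$$

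To prove this, put $G=\mathsf U(\phi\phi^\top/f_0)\preceq2I$ and $m_j=\int\theta^{\otimes j}d\nu$. Cauchy–Schwarz with weight $f_0^{\otimes N}$ bounds the left side by

$$\iint\Big(1+\frac{\theta^\top G\theta'}N\Big)^Nd\nu\,d\nu=\sum_j\binom NjN^{-j}\langle m_j,G^{\otimes j}m_j\rangle\le\sum_j\frac{2^j\|m_j\|^2}{j!}.$$

The last sum equals the right side of (20).

**Part (i): the priors.** Put $s=\lceil\log M\rceil$. We construct two priors on $\theta$ with three properties:

- Their mixtures of $Q_\theta^{\otimes N}$ are within $3\cdot5^{-s}$ in total variation.
- Their means of $H$ differ by some $b\gtrsim N^{-1/2}s^{-1/\bar d}(\log s)^{-3}$.
- On their supports, $H$ ranges over an interval of length $O(sb)$.

For $d=1$, Bernstein's theorem says that every polynomial of degree at most $s$ has uniform distance at least $c/s$ from $|u|$ on $[-1,1]$. By duality, there are two laws on $[-1,1]$ whose moments agree through degree $s$ and whose means of $|u|$ differ by at least $c/s$. Take $\theta=u\sqrt{s/200}$. For the difference of the two priors, the right side of (20) is at most $4\sum_{j>s}(s/100)^j/j!\le25^{-s}$. All three properties follow.

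For $d\ge2$, choose a prime $q\asymp(s\log s)^{2/d}$ and put $l=\lceil\log_2K\rceil+4\asymp\log s$. Let $J$ be uniform on $\{0,\dots,l-1\}$. Let $\rho_1$ and $\rho_0$ be the laws of $\cos(2\pi J/l)$ and $\cos((2J+1)\pi/l)$, respectively. Their moments of degree less than $l$ agree. Also, $\rho_1(\{1\})=1/l$, whereas $\rho_0$ is supported on $[-1,1-2/l^2]$.

Given $p\in[0,1]$, draw the coordinates $u_i$ independently from $(1-p)\rho_0+p\rho_1$, and take $\theta=u/3$. Since $s\lesssim N^{1/4}$, we have $q^{d-1/2}/\sqrt N\to0$ as $M\to\infty$. So for large $M$, all densities with $\|\theta\|_\infty\le1/3$ are at least $1/2$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $s$ that is bounded by $1$ on $[s^{-2},1]$ has modulus at most $((s+1)/(s-1))^s\le9$ at zero. By Hahn–Banach, there is a signed measure $\nu'$ on $[s^{-2},1]$, of norm at most $9$, such that $\nu=\nu'-\delta_0$ annihilates these polynomials. The positive and negative parts of $\nu$ have the same mass, which lies in $[1,5]$. Normalize them and use them as the two priors on $p$.

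To compare the mixtures, expand

$$\int\big(\rho_0+p(\rho_1-\rho_0)\big)^{\otimes K}d\nu(p)=\sum_{|S|>s}\Big(\int p^{|S|}d\nu\Big)(\rho_1-\rho_0)^{\otimes S}\otimes\rho_0^{\otimes S^c}.$$

For the term indexed by $S$, condition on the coordinates outside $S$ and absorb them into $f_0$. By (20), the corresponding mixture has $L_1$ norm at most $\varepsilon^{|S|/2}$, where

$$\varepsilon=\iint e^{2uu'/9}\,d(\rho_1-\rho_0)(u)\,d(\rho_1-\rho_0)(u')\le8\cdot4^{-l}.$$

Since $K\sqrt\varepsilon\le1/5$, the total is at most $10\sum_{j>s}5^{-j}\le3\cdot5^{-s}$.

To compare the means, let $F(p)=\mathbb E_p\max_iu_i$. Then $1-F(0)\ge2/l^2$. For $p\ge s^{-2}$,

$$0\le1-F(p)\le2e^{-K/(ls^2)}\le2s^{-c}.$$

Hence $\int F\,d\nu\ge2/l^2-18s^{-c}\ge1/l^2$ for large $M$. It follows that $b\ge1/(15l^2\sqrt{2qN})$, and that the range of $H$ has length at most $10l^2b$. All three properties hold.

**Part (i): the reduction.** Let every source be concentrated at $(x_0,0)$. Draw $\theta_1,\dots,\theta_M$ independently from one of the two priors. Give target $m$ the marginal $Q_{\theta_m}$, and label it by a head of maximum mass. Then

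$$\epsilon_S(g)=\lambda=0,\qquad\epsilon_T(g)=D(g,\mathrm{id})=\operatorname{avg}H(\theta_m).$$

For large $M$, the two laws of the entire sample are within $3M5^{-s}\le0.1$ in total variation. By Chebyshev's inequality, $\operatorname{avg}H(\theta_m)$ is within $b/4$ of its mean with probability at least $0.95$ under each prior.

Let $a$ be the larger of the two means. Validity gives $U\ge a-b/4$ with probability at least $0.85$ under the corresponding prior. The same event has probability at least $0.75$ under the other prior. Under that prior, $U\ge\epsilon_T(g)+b/2$ with probability at least $0.7$. Some fixed choice of $\theta_1,\dots,\theta_M$ therefore proves (i).

**Part (ii).** Let each source have marginal $\mathsf U$ and label $0$. Under the null, each target equals its source. Under the alternative, the targets are drawn independently as follows.

For $d\ge2$, choose $q\asymp M^{1/d}$ with $K\ge100M$. Let $\theta$ be a uniformly random coordinate unit vector $e_i$, and label the target by $A_i$. The density is nonnegative because $q\le2N$ for large $M\le N$. For one task, the chi-square divergence from the null satisfies

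$$1+\chi^2=\mathbb E(1+\langle\theta,\theta'\rangle/N)^N\le1+2/K.$$

For $d=1$, take $\theta=\pm(25M)^{-1/4}$ with a fair sign, and label the target by the heavier point. Then $1+\chi^2\le\cosh(\theta^2)\le e^{1/(50M)}$.

In both cases, the laws of the entire sample are within $\frac12\sqrt{e^{1/50}-1}<0.1$ in total variation. Under every alternative, $\lambda$ is at most the average source mass of the labeling heads. Hence

$$\epsilon_T(g)-\lambda\ge cN^{-1/2}M^{-1/(2\bar d)}.$$

By validity, $U$ is at least the right side with probability at least $0.9$ under the alternative. The same holds with probability at least $0.8$ under the null. ∎
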